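# How Many Truth Values Make Inference Tractable? A Threshold for Hinge-Loss Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted logical rules define intractable distributions over Boolean truth values and log-concave distributions over truth values in $[0,1]$. We locate the transition between the two. We consider hinge-loss Markov random fields (HL-MRFs) without hard constraints, restricted to $q$ equally spaced truth values. Each potential has at most $k\ge2$ variables, and the potentials touching any one variable have total strength at most $W$. We show that the critical number of truth values is $e^{W/8}$, up to factors polynomial in $k$ and $W$. It does not depend on the size or connectivity of the model. Above the threshold, Gibbs sampling on $n$ variables mixes in $O(n\log n)$ steps. Below it, approximating marginals or the partition function is NP-hard. The positive result includes $q=\infty$, and so gives nearly linear-time marginal inference for ordinary HL-MRFs at every fixed $k$ and $W$.

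**Keywords:** Probabilistic graphical models, statistical relational learning, Gibbs sampling, computational phase transitions

## 1. Introduction

Many models of relational data are specified by weighted logical rules. With Boolean truth values, the rules define a Markov logic network (Richardson and Domingos, 2006), in which even approximate inference is NP-hard. Bach et al. (2017) interpret the rules over the interval $[0,1]$ instead. Their *hinge-loss Markov random fields* (HL-MRFs), written in the language *probabilistic soft logic* (PSL), have convex energies, so most probable (MAP) states can be found at large scale.

Two questions remain. The first is whether the rest of probabilistic inference also scales. Bach et al. replace the expectations in the likelihood gradient with values at a MAP state, and they list sampling and marginal inference as future work. The second is where tractability begins. Between Boolean and continuous semantics lie the logics with $q$ truth values. Their state spaces are not convex, and MAP inference is NP-hard for every finite $q$. Rounding a continuous sample does not produce a discrete one, because a small error in each variable accumulates over a large model.

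In this paper we answer both questions. Let $W$ bound the total strength of the potentials that contain any one variable. For potentials of bounded arity, we prove that

- if $q\ge C\,W^2e^{W/8}$ or $q=\infty$, the Gibbs sampler mixes in $O(n\log n)$ steps on every model;
- if $2\le q\le c\,e^{W/8}/W$, approximate inference is NP-hard, even with pairwise potentials.

Thus $W/(8\ln 2)\pm O(\log W)$ bits per truth value are necessary and sufficient. The positive result assumes no weak dependence, strong convexity or smoothness.

The threshold comes from two competing effects. A convex energy can be flat along a direction in which many variables move together. The boundary of the cube still pushes those variables inward, since they have less room to fluctuate near it. This supplies an effective curvature of about $e^{-W/4}$. Restricting the variables to a grid can remove curvature of about $q^{-2}$, and no more. The two effects balance at $q\approx e^{W/8}$.

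Section 2 defines the models. Section 3 gives the inference guarantee, and Section 4 the matching lower bounds. We discuss related work in Section 5. The main proofs are in Appendices A and B.

## 2. Many-Valued Hinge-Loss Markov Random Fields

Our positive result uses only convexity and a bound on slopes, so we define the models at that level of generality.

**Definition 1.** A **convex potential** with scope $S_j\subseteq[n]$ and **strength** $\omega_j$ is a convex function $\psi_j:\mathbb R^n\to\mathbb R$ that depends only on the variables in $S_j$ and has the following property: for each $i$, all its slopes in direction $i$ lie in one interval of length $\omega_j$ containing $0$. An energy $H=\sum_{j=1}^m\psi_j$ has **arity** $k$ and **load** $W\ge 1$ if
$$|S_j|\le k\quad\forall j,\qquad\qquad \sum_{j:\,i\in S_j}\omega_j\le W\quad\forall i .$$

The weighted potentials of an HL-MRF have the form $w\max\{\ell(x),0\}^p$, where $w\ge0$, $\ell(x)=a^\top x+b$ and $p\in\{1,2\}$. For $p=1$ the strength is $w\|a\|_\infty$. For $p=2$, let $\bar\ell$ be the largest value of $\max\{\ell,0\}$ on $[0,1]^n$. Continuing the square linearly beyond $\bar\ell$ changes nothing on the cube and gives strength $2w\bar\ell\|a\|_\infty$. For a PSL program of linear logical rules, the load is therefore the largest total weight of the ground rules containing one atom. The number of such rules need not be bounded.

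**Definition 2.** Let $\Omega_q=\{0,\frac1{q-1},\dots,1\}$ for an integer $q\ge2$, and let $\Omega_\infty=[0,1]$. The **$q$-valued model** with energy $H$ is the distribution
$$P_q(x)=e^{-H(x)}/Z_q,\qquad x\in\Omega_q^n,$$
with respect to counting measure, or Lebesgue measure if $q=\infty$.

For hinge-loss potentials, $P_\infty$ is an HL-MRF without hard constraints. For potentials defined by disjunctive clauses, $P_2$ is the corresponding Markov logic network. Conditioning on observed variables increases neither the arity nor the load.

## 3. Marginal Inference

The *Gibbs sampler* repeatedly chooses a variable uniformly at random and redraws it from its conditional distribution. We analyze it using relative entropy $D$. For a distribution $\nu$, let $\nu_i(\cdot\mid x)$ be the conditional law of variable $i$ given the other coordinates of $x$. Write
$$D_i(\nu\|\mu)=\mathbb E_{x\sim\nu}\,D\big(\nu_i(\cdot\mid x)\,\big\|\,\mu_i(\cdot\mid x)\big).$$

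**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds. Let $H$ have arity $k$ and load $W$, and suppose that $q\ge C_0k^8W^2e^{W/8}$ or $q=\infty$. Then every distribution $\nu$ with bounded density on $\Omega_q^n$ satisfies*
$$D(\nu\|P_q)\le\tau\sum_{i=1}^nD_i(\nu\|P_q),\qquad \tau=C_0k^8W^2e^{W/4}.\tag{1}$$

We prove Theorem 3 in Appendix A. Inequality (1) is known as approximate tensorization of entropy. Its constant does not depend on $n$, $m$ or $q$, which has the following consequence.

**Corollary 4.** *Under the assumptions of Theorem 3, the Gibbs sampler started from any state is within total variation distance $\epsilon$ of $P_q$ after*
$$\lceil n\log(2n/\epsilon)\rceil+\lceil\tau n\log(4Wn/\epsilon^2)\rceil$$
*steps. For fixed $k$ and $W$, a sample costs $O((n+m)\log(n/\epsilon))$ expected arithmetic operations, and $Z_q$ has a fully polynomial randomized approximation scheme.*

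**Proof.** Updating variable $i$ lowers $D(\nu\|P_q)$ by exactly $D_i(\nu\|P_q)$. By (1) and convexity, each step multiplies the relative entropy by at most $1-1/(\tau n)$.

The first $\lceil n\log(2n/\epsilon)\rceil$ steps visit every variable, except with probability $\epsilon/2$. Condition on such a sequence of visits. The last update of each variable has density at most $e^W$ relative to the uniform law, given the past. The state therefore has density at most $e^{Wn}$ relative to the uniform law, while $P_q$ has density at least $e^{-Wn}$. So the relative entropy is at most $2Wn$, and Pinsker's inequality gives the mixing bound.

A conditional density varies by a factor of at most $e$ on an interval of length $1/W$. Rejection sampling from a piecewise-constant envelope therefore performs an update with $O(W)$ expected evaluations of the potentials containing the variable.

Finally, let $N=\lceil Wn\rceil$. The energies $tH/N$, for $t=0,\dots,N$, all satisfy our assumptions. Each ratio of consecutive partition functions is an expectation of $e^{-H/N}$, whose values lie within a factor $e$ of one another. Estimating these ratios from samples gives the approximation scheme. ∎

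With $O(\epsilon^{-2}\log(n+m))$ samples, we can estimate the distribution functions of all the variables to accuracy $\epsilon$, and each $\mathbb E\psi_j$ to accuracy $\epsilon k\omega_j$. Marginals and the likelihood gradient can thus be approximated in nearly linear time.

## 4. Limits of Tractability

The exponent $W/8$ in Theorem 3 cannot be lowered by any algorithm, unless NP = RP.

**Theorem 5.** *Fix $W\ge1$ and an integer $q$ with $2\le q\le10^{-5}e^{W/8}/W$. There is a constant $c'=c'(W,q)>0$ such that approximating $Z_q$ within a factor $e^{c'n}$ is NP-hard for hinge-loss energies of arity $2$ and load $W$.*

We prove Theorem 5 in Appendix B. By the last step in the proof of Corollary 4, it also rules out a polynomial-time approximate sampler, unless NP = RP. Estimating single-variable marginals within a small enough additive constant is NP-hard as well. Each conditional marginal probability is at least $e^{-W}/q$, so fixing the variables one at a time would approximate $Z_q$ within $e^{c'n}$.

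The same construction shows that the exponent $W/4$ in $\tau$ is optimal.

**Proposition 6.** *Let $W\ge100$ and let $q$ be finite. If the inequality in (1) holds with some constant $\tau$ for all hinge-loss energies of arity $2$ and load $W$, then $\tau\ge c\,e^{W/4}/W^2$ for an absolute constant $c>0$.*

Arbitrary hard constraints must be excluded from Theorem 3. On $\Omega_q$, the linear constraint $x_i=(q-1)x_i'$ forces $x_i\in\{0,1\}$, so hard clauses encode SAT for every finite $q$. Replacing this constraint with a large penalty on $|x_i-(q-1)x_i'|$ reduces MAX SAT to MAP inference. Since MAP states do not change when all weights are scaled down, MAP inference remains NP-hard for finite $q$ even where sampling takes nearly linear time.

## 5. Related Work

### 5.1 Continuous Models

Broecheler and Getoor (2010) proposed hit-and-run sampling for piecewise-linear continuous MRFs. General log-concave samplers (Lovász and Vempala, 2007) run in polynomial time and allow hard constraints, but their bounds are far from linear. Ascolani et al. (2024) proved entropy contraction for Gibbs sampling on smooth, strongly log-concave targets. HL-MRFs need not have either property.

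The closest earlier result is due to Klartag (2014). He proved dimension-free transportation and gradient log-Sobolev inequalities for log-concave densities on the cube whose variation along each axis is controlled. Our Lemma 7 is his argument, adapted to allow slightly negative curvature and combined with the HWI argument of Otto and Villani (2000) and Cordero-Erausquin (2002). His results do not address Gibbs sampling or finite state spaces.

### 5.2 Discrete Models

Grid walks for log-concave functions (Applegate and Kannan, 1991; Frieze et al., 1994) use a mesh that shrinks with the dimension. Van Enter et al. (2011) contrast rounding a continuous spin model with restricting its energy to a grid. They use the fact that conditioning on small cells makes the spins weakly dependent, as we do.

The idea of splitting a discrete model into a smooth marginal and a simple posterior is that of Bauerschmidt and Bodineau (2019). Entropy tensorization under weak dependence is due to Caputo et al. (2015) and Marton (2015), and Lemma 11 is a variant of their results. Lemma 8 is a standard polymer estimate (Gruber and Kunz, 1971; Kotecký and Preiss, 1986). The main new step in the upper bound is the second-order comparison of the grid with the continuum in Lemmas 9 and 10.

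### 5.3 Computational Thresholds

Weitz (2006) and Sly (2010) located a threshold in the fugacity of the hard-core model. Our reduction follows Sly's plan of connecting bistable gadgets to encode MAX CUT, with complete-graph gadgets as in Galanis et al. (2024). The new difficulty is to obtain bistability from convex potentials on a grid that is exponentially fine in the load.

## 6. Conclusion

We have shown that marginal inference in HL-MRFs of bounded arity and load takes nearly linear time, and that a constant number of truth values suffices for this. For fixed arity, our upper and lower bounds on that number differ by a factor of $O(W^3)$. We have not optimized the absolute constants, which are large.

Several questions remain. Our hard instances use arithmetic rules, so purely logical programs might need fewer truth values. It would also be useful to cover structured hard constraints, such as the simplex constraints that encode categorical labels.

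## Appendix A. Proof of Theorem 3

We observe each variable through a small amount of noise. Given the observations, the variables are weakly dependent. The observations themselves have a smooth density, which we compare with the one arising from the continuous model. Throughout, $C$ denotes absolute constants that may change from line to line.

### A.1 Curvature from the Boundary

We begin by showing that the boundary of the cube compensates for a small amount of nonconvexity.

**Lemma 7.** *Let $e^{-A}$ be a probability density on $[0,1]^N$ with $A\in C^2$. Suppose that each $\partial_iA$ takes values in an interval of length $W$ containing $0$, and that $\nabla^2A\succeq-\frac18e^{-W/4}I$. Then every positive $C^1$ function $f$ with $\int fe^{-A}=1$ satisfies*
$$\int f\log f\;e^{-A}\le12\,e^{W/4}\int\frac{|\nabla f|^2}{f}\,e^{-A}.$$

**Proof.** Write $\mathcal E$ and $\mathcal I$ for the two integrals, and put $B=A-\log f$ and $\lambda=\frac14e^{-W/4}$. Let $T$ be the Knothe map from $e^{-A}$ to $e^{-B}$, which matches the successive conditional quantiles. It is a $C^1$ diffeomorphism with triangular Jacobian and $\partial_iT_i>0$. The displacement $g(x)=T(x)-x$ satisfies $g_i=0$ when $x_i\in\{0,1\}$.

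Let $X\sim e^{-A}$, $X'=T(X)$ and $\Lambda(t)=t-\log(1+t)$. The change-of-variables formula gives $B(T(x))-A(x)=\sum_i\log(1+\partial_ig_i)$. Integrating by parts,
$$\mathbb E[B(X')-A(X)]=\mathbb E\,\nabla A(X)^\top(X'-X)-\sum_i\mathbb E\,\Lambda(\partial_ig_i).\tag{2}$$

Consider a line in direction $i$. Say $\partial_iA\in[-a,b]$ with $a,b\ge0$ and $a+b=W$. From a point $t_0$ on the line, $A$ rises by at most $at_0$ on $[0,t_0]$ and by at most $b(1-t_0)$ on $[t_0,1]$. The smaller of these is at most $\sqrt{ab\,t_0(1-t_0)}\le W/4$. Let $J$ be the corresponding interval.

The function $\Lambda$ is convex and nonnegative, with $\Lambda(0)=0$ and $\Lambda(t)\ge t^2/4$ on $(-1,1]$. Since $\int_J\partial_ig_i=\pm g_i(t_0)$ and $|J|\le1$, Jensen's inequality gives $\int_J\Lambda(\partial_ig_i)\ge g_i(t_0)^2/4$. Hence
$$\int_0^1\Lambda(\partial_ig_i)\,e^{-A}\ge\lambda\,g_i(t_0)^2e^{-A(t_0)}.$$
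Integrating over $t_0$ and the other coordinates shows that the sum in (2) is at least $\lambda d^2$, where $d^2=\mathbb E|X'-X|^2$. Since $\mathcal E=\mathbb E[A(X')-B(X')]$ and $\nabla^2A\succeq-\frac\lambda2I$, we obtain $\mathcal E\ge\frac34\lambda d^2$.

Now apply (2) to $T^{-1}$, with $A$ and $B$ exchanged, and discard the $\Lambda$ terms. This gives
$$\mathcal E\le\mathbb E\big[A(X')-A(X)+\nabla B(X')^\top(X-X')\big]\le\tfrac14\lambda d^2+d\sqrt{\mathcal I}.$$
The two bounds imply $d\le2\sqrt{\mathcal I}/\lambda$, and then $\mathcal E\le3\mathcal I/\lambda$. ∎

### A.2 A Noisy Observation

Until the last step of the proof, $q$ is finite. An affine change of variables maps $\Omega_q$ to the midpoint grid
$$G=\{(t-\tfrac12)/q:\ t=1,\dots,q\}$$
and raises the load to at most $Wq/(q-1)\le W+1$. This affects only $C_0$, so we again call the load $W$. We write $\mu$ for the model on $G^n$.

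Both sides of (1) are continuous in $\nu$ and in the values of $H$. Mollification preserves convexity, scopes and strengths. We may therefore assume that $\nu$ is positive and the potentials are smooth. We discard constant potentials.

Let $c_0$ be a sufficiently small absolute constant. If $C_0$ is large enough, there is a positive integer $r$ such that
$$s=\frac rq\in\Big[\frac{c_0}{2k^4W},\ \frac{c_0}{k^4W}\Big].$$
Let $\kappa$ be the density of a sum of six independent uniform variables on $[-s/2,s/2]$. It is even and $C^4$. Define
$$K(x,y)=\sum_{t\in\mathbb Z}\big[\kappa(y-x+2t)+\kappa(y+x+2t)\big].$$
This function is symmetric, and it is even and $2$-periodic in each argument. On $[0,1]$, $K(x,\cdot)$ is the density of $\operatorname{fold}(x+\xi)$, where $\xi\sim\kappa$ and $\operatorname{fold}(u)=\operatorname{dist}(u,2\mathbb Z)$. In particular, $K(x,y)=0$ for $x,y\in[0,1]$ with $|x-y|\ge3s$. We also have
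$$|\partial_x^b\partial_y^aK|\le Cs^{-1-a-b}\quad(a,b\le2),\qquad(\partial_yK)^2\le Cs^{-3}K,\tag{3}$$
$$\int_0^1K(x,y)\,dx=\frac1q\sum_{x\in G}K(x,y)=1.\tag{4}$$
The second bound in (3) follows from $g'^2\le2\|g''\|_\infty\,g$, which holds for nonnegative $g$ on $\mathbb R$. For the sum in (4), the points $\pm x+2t$ enumerate the lattice $(\mathbb Z+\frac12)/q$, and each half-open interval of length $s$ contains exactly $r$ lattice points. So the lattice sum of a translate of the uniform density is $q$, and convolution preserves this property.

Applying $K$ independently to each coordinate of $X\sim\mu$ produces an observation $Y$, whose law we call $\mu K$. Define
$$Q_q(y)=q^{-n}\sum_{x\in G^n}e^{-H(x)}\prod_iK(x_i,y_i),\qquad Q_\infty(y)=\int_{[0,1]^n}e^{-H(x)}\prod_iK(x_i,y_i)\,dx.$$
The density of $\mu K$ is proportional to $Q_q$.

### A.3 Comparing the Grid with the Continuum

To compare $Q_q$ with $Q_\infty$, we expand both over connected sets of potentials. Call two potentials adjacent if their scopes meet. A *polymer* $\gamma$ is a nonempty connected set of potentials, and its scope $S_\gamma$ is the union of their scopes. Given complex numbers $\zeta_\gamma$ and a set $U\subseteq[n]$, let $\Xi_U(\zeta)$ be the sum of $\prod_\gamma\zeta_\gamma$ over all families of polymers whose scopes are disjoint subsets of $U$. Put
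$$\varepsilon_j=\frac{\omega_j}{10kW},\qquad\varepsilon_\gamma=\prod_{j\in\gamma}\varepsilon_j.$$

**Lemma 8.** *For each $i$, $\sum_{\gamma:\,i\in S_\gamma}e^{|\gamma|}\varepsilon_\gamma\le\frac1{2k}$. If $|\zeta_\gamma|\le\varepsilon_\gamma$ for all $\gamma$, then $\Xi_{[n]}(\zeta)\neq0$, and*
$$R_\gamma(\zeta):=\frac{\partial\log\Xi_{[n]}}{\partial\zeta_\gamma}=\frac{\Xi_{[n]\setminus S_\gamma}}{\Xi_{[n]}}\quad\text{satisfies}\quad|R_\gamma(\zeta)|\le e^{|\gamma|}.$$

**Proof.** We prove the first bound for polymers of size at most $N$, by induction on $N$. Given $\gamma$, remove a potential $j$ whose scope contains $i$. The remaining components have disjoint scopes that all meet $S_j$, so they can be assigned to distinct variables of $S_j$. The sum is therefore at most
$$\sum_{j:\,i\in S_j}e\,\varepsilon_j\Big(1+\frac1{2k}\Big)^k\le\frac{e^{3/2}}{10k}\le\frac1{2k}.$$

Next we show by induction on $|U|$ that $\Xi_U\ne0$ and $|\Xi_{U\setminus i}/\Xi_U|\le e^{1/k}$ for $i\in U$. We have
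$$\Xi_U=\Xi_{U\setminus i}+\sum_{\gamma:\ i\in S_\gamma\subseteq U}\zeta_\gamma\,\Xi_{U\setminus S_\gamma}.$$
Since $|S_\gamma|\le k|\gamma|$, the induction hypothesis and the first bound give $|\Xi_U/\Xi_{U\setminus i}-1|\le\frac1{2k}$. This proves the claim, and the bound on $R_\gamma$ follows. ∎

We now show that the grid changes the curvature only at second order in the mesh, uniformly in $n$.

**Lemma 9.** *Let $\Psi=\log Q_\infty-\log Q_q$ and $\eta=q^{-2}s^{-4}$. Everywhere on $\mathbb R^n$, $|\partial_i\Psi|\le\eta$ for each $i$, and $\|\nabla^2\Psi\|_{\rm op}\le\eta$.*

**Proof.** By symmetry and periodicity, it suffices to consider a point $y^0\in[0,1]^n$. Let
$$f_j(x)=e^{\psi_j(y^0)-\psi_j(x)}-1,\qquad F_\gamma=\prod_{j\in\gamma}f_j.$$
Let $\zeta_\gamma^\infty(y)$ be the integral of $F_\gamma(x)\prod_{l\in S_\gamma}K(x_l,y_l)$ over $[0,1]^{S_\gamma}$, and let $\zeta_\gamma^q(y)$ be its average over $G^{S_\gamma}$. Expanding $\prod_j(1+f_j)$ and using (4) gives, for all $y$,
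$$Q_\bullet(y)=e^{-H(y^0)}\,\Xi_{[n]}(\zeta^\bullet(y)),\qquad\bullet\in\{q,\infty\}.$$

Fix $i$ and $v\in[-1,1]^n$. Define the operators $\delta_i=s\,\partial_{y_i}$ and $\delta_v=s\sum_lv_l\partial_{y_l}$. We claim that, at $y^0$, each $\mathcal D\in\{1,\delta_i,\delta_v,\delta_v\delta_i\}$ satisfies
$$|\mathcal D\zeta_\gamma^\infty|\le\frac{\varepsilon_\gamma}4,\qquad|\mathcal D\zeta_\gamma^q-\mathcal D\zeta_\gamma^\infty|\le\frac{\varepsilon_\gamma}{4r^2}.\tag{5}$$

The quantity $\mathcal D\zeta_\gamma^\bullet$ is a combination of at most $k|\gamma|$ terms, with coefficients in $[-1,1]$. Each term is the integral or grid average of
$$F_\gamma(x)\prod_{l\in S_\gamma}g_l(x_l),\qquad g_l=s^{a_l}\partial_y^{a_l}K(\cdot,y_l^0),\qquad\sum_la_l\le2.$$
The function $g_l$ vanishes outside $J_l=[y_l^0-3s,\,y_l^0+3s]\cap[0,1]$. The integral and grid average of $|g_l|$ equal $1$ if $a_l=0$. They are at most $C$ for the other indices $l$, of which there are at most two.

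For functions on $J_l$, use the norm
$$\|g\|=\sup|g|+s\sup|g'|+s\int_{J_l}|g''|.$$
It satisfies $\|g\tilde g\|\le12\|g\|\|\tilde g\|$, and $\|g_l\|\le C/s$ by (3). On the box $\prod_lJ_l$ we have $|\psi_j-\psi_j(y^0)|\le3sk\omega_j\le1$ and $|\partial_l\psi_j|\le\omega_j$. Convexity gives $\int|\partial_l^2\psi_j|\,dx_l\le\omega_j$, however sharp the hinge is. Hence, on every axis-parallel line in the box,
$$\|f_j\|\le Csk\omega_j\le Cc_0k^{-2}\varepsilon_j.$$

The midpoint rule satisfies $|\frac1q\sum_{G}g-\int_0^1g|\le\frac1{8q^2}\int_0^1|g''|$. We replace integrals by grid averages one coordinate at a time. There are at most $k|\gamma|$ replacements, and each changes a term by at most $C(qs)^{-2}(Cc_0k^{-2})^{|\gamma|}\varepsilon_\gamma$. As $qs=r$, both $|\mathcal D\zeta_\gamma^\infty|$ and $r^2|\mathcal D\zeta_\gamma^q-\mathcal D\zeta_\gamma^\infty|$ are at most
$$C(k|\gamma|)^2(Cc_0k^{-2})^{|\gamma|}\varepsilon_\gamma.$$
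These constants $C$ do not depend on $c_0$, so a small enough $c_0$ proves (5).

For complex $z$, let $\zeta^{[z]}=\zeta^\infty+z(\zeta^q-\zeta^\infty)$. Evaluating at $y^0$, define
$$\Phi(t,z)=\sum_{\gamma:\,i\in S_\gamma}\big(\delta_i\zeta^{[z]}_\gamma+t\,\delta_v\delta_i\zeta^{[z]}_\gamma\big)\,R_\gamma\big(\zeta^{[z]}+t\,\delta_v\zeta^{[z]}\big).$$
By (5) and Lemma 8, $\Phi$ is holomorphic and bounded by $1/2$ for $|t|\le1$ and $|z|\le r^2$. Cauchy's estimate gives $|\partial_t\Phi(0,z)|\le1/2$. By the Schwarz lemma, each of $\Phi(0,z)$ and $\partial_t\Phi(0,z)$ changes by at most $r^{-2}$ between $z=0$ and $z=1$.

At $z=0$, these two functions equal $\delta_i\log Q_\infty$ and $\delta_v\delta_i\log Q_\infty$. At $z=1$, they equal the same derivatives of $\log Q_q$. Maximizing over $v$, we obtain
$$|\partial_i\Psi|\le\frac1{r^2s}\le\eta,\qquad\sum_l|\partial_i\partial_l\Psi|\le\frac1{r^2s^2}=\eta.$$
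The Hessian is symmetric, so its absolute row sums bound its operator norm. ∎

The density $Q_q$ need not be log-concave. We handle it by representing it as the image of a nearly log-concave density on a larger cube.

**Lemma 10.** *Let $g$ be the density of $\nu K$ relative to $\mu K$. Then*
$$D(\nu K\|\mu K)\le Ce^{W/4}\,\mathbb E_{\nu K}|\nabla\log g|^2.$$

**Proof.** For $(x,\xi^1,\dots,\xi^6)\in[0,1]^{7n}$, put $u=x+s\sum_{a=1}^6(\xi^a-\frac12\mathbf 1)$. Consider the density proportional to $e^{-A}$, where
$$A=H(x)+\Psi(u).$$
Since $\Psi(u)=\Psi(\operatorname{fold}u)$, the law of $\operatorname{fold}u$ has density proportional to $e^{-\Psi}Q_\infty=Q_q$. It is therefore exactly $\mu K$.

The linear part of $u$ has squared norm $1+6s^2\le2$. By Lemma 9 and the convexity of $H$, we have $\nabla^2A\succeq-2\eta I$. Each partial derivative of $A$ lies in an interval of length $W+2\eta$ containing $0$. For large enough $C_0$, the assumption $q\ge C_0k^8W^2e^{W/8}$ gives
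$$2\eta\le\tfrac18e^{-(W+1)/4}.$$
So Lemma 7 applies with $W+1$ in place of $W$. The formula for $K$ extends $g$ to a positive $C^2$ function on $\mathbb R^n$ that is even and $2$-periodic in each coordinate. Take $f=g(u)$, and note that $|\nabla f|^2\le2|\nabla g(\operatorname{fold}u)|^2$. ∎

### A.4 The Model Given the Observation

We next treat weakly dependent distributions, with constants that do not depend on the number of values.

**Lemma 11.** *Let $\pi$ and $\rho$ be positive distributions on a finite product space. Let $\mathbf c=(c_{il})$ be a symmetric nonnegative matrix with zero diagonal and row sums at most $1/2$. Suppose that changing $x_l$ changes $\log\pi_i(t\mid x)$ by at most $c_{il}$, for all $t$ and $x$. Then:*

*(a) there is a coupling $(X,X')$ of $\rho$ and $\pi$ for which $p_l=\Pr(X_l\ne X_l')$ satisfies $|p|^2\le2\sum_iD_i(\rho\|\pi)$;*

*(b) $D(\rho\|\pi)\le5\sum_iD_i(\rho\|\pi)$.*

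**Proof.** Let $b_i(x)=\|\rho_i(\cdot\mid x)-\pi_i(\cdot\mid x)\|_{\rm TV}$. Pinsker's inequality gives $\mathbb E_\rho b_i^2\le\frac12D_i(\rho\|\pi)$. The hypothesis implies
$$|\pi_i(t\mid x)-\pi_i(t\mid x')|\le\max_{x''}\pi_i(t\mid x'')\sum_lc_{il}\mathbf 1[x_l\ne x_l'].\tag{6}$$
It also implies that the last sum bounds $\|\pi_i(\cdot\mid x)-\pi_i(\cdot\mid x')\|_{\rm TV}$.

Run the Gibbs samplers of $\rho$ and $\pi$ together, updating the same variable with a maximal coupling. Any stationary law of the joint chain is a coupling of $\rho$ and $\pi$. Stationarity gives $p\le\mathbb E_\rho b+\mathbf cp$ coordinatewise, and so
$$p\le(I-\mathbf c)^{-1}\mathbb E_\rho b.\tag{7}$$
Since $\|\mathbf c\|_{\rm op}\le1/2$, this proves (a).

For (b), fix $i$ and $x_{<i}$. Let $\alpha$ and $\beta'$ be the laws of variable $i$ given $x_{<i}$ under $\rho$ and $\pi$, and let $\beta=\mathbb E_\rho[\pi_i(\cdot\mid X)\mid x_{<i}]$. Apply (6) and (7) to the two distributions conditioned on $x_{<i}$. Since $\max_x\pi_i(t\mid x)\le e^{1/2}\beta'(t)$, the function $v=\beta/\beta'-1$ satisfies $|v|\le2d_i$, where
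$$d_i=\sum_lN_{il}\,\mathbb E_\rho[b_l\mid x_{<i}],\qquad N=\mathbf c(I-\mathbf c)^{-1}.$$
We have $\mathbb E_\beta v=\mathbb E_{\beta'}v^2\le4d_i^2$. By Pinsker's inequality,
$$D(\alpha\|\beta')\le D(\alpha\|\beta)+\mathbb E_\alpha v\le D(\alpha\|\beta)+4d_i^2+2d_i\sqrt{2D(\alpha\|\beta)}\le2D(\alpha\|\beta)+6d_i^2.$$

Now average under $\rho$ and sum over $i$. The left side becomes $D(\rho\|\pi)$. Joint convexity gives $\mathbb ED(\alpha\|\beta)\le D_i(\rho\|\pi)$. Finally, $\|d_i\|_{L^2(\rho)}\le\sum_lN_{il}\|b_l\|_{L^2(\rho)}$ and $\|N\|_{\rm op}\le1$, so $\sum_i\mathbb Ed_i^2\le\frac12\sum_iD_i(\rho\|\pi)$. ∎

Let $\mu^y$ and $\nu^y$ be the posteriors given $Y=y$. They are positive on a common product of sets, each of diameter at most $6s$. Lemma 11 applies to $\pi=\mu^y$ with
$$c_{il}=12s\sum_{j:\ i,l\in S_j}\omega_j\qquad(l\ne i),$$
because the row sums are at most $12skW\le1/2$. By (4), we also have
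$$\mu_i^y(t\mid x)\le e^{6sW}K(t,y_i)/q\le2K(t,y_i)/q.\tag{8}$$
The law $\nu_i^y(\cdot\mid x)$ is the posterior of $\nu_i(\cdot\mid x)$ given $y_i$ alone, and likewise for $\mu$. The chain rule in one coordinate therefore gives
$$\mathbb E_{Y\sim\nu K}\,D_i(\nu^Y\|\mu^Y)\le D_i(\nu\|\mu).\tag{9}$$

It remains to bound the gradient in Lemma 10 by single-variable entropies.

**Lemma 12.** $\mathbb E_{\nu K}|\nabla\log g|^2\le Cs^{-2}\sum_iD_i(\nu\|\mu)$.

**Proof.** Let $\sigma(t,y)=\partial_yK(t,y)/K(t,y)$ where $K>0$. By (3), $\partial_yK$ vanishes wherever $K$ does. Let $a_i^\nu(x,y)$ and $a_i^\mu(x,y)$ be the means of $\sigma(\cdot,y_i)$ under $\nu_i^y(\cdot\mid x)$ and $\mu_i^y(\cdot\mid x)$. Differentiation gives
$$\partial_i\log g(y)=\big(\mathbb E_{\nu^y}a_i^\mu-\mathbb E_{\mu^y}a_i^\mu\big)+\mathbb E_{\nu^y}\big[a_i^\nu-a_i^\mu\big].\tag{10}$$

For the first term, use the coupling of Lemma 11(a). By (6), (8) and (3), its absolute value is at most
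$$(\mathbf cp)_i\cdot\frac2q\sum_{t\in G}|\partial_yK(t,y_i)|\le\frac Cs(\mathbf cp)_i.$$
Square, sum over $i$ and average over $y$. Lemma 11(a) and (9) give the required bound.

For the second term, Jensen's inequality reduces the task to bounding $\mathbb E(a_i^\nu-a_i^\mu)^2$, where $X\sim\nu$ and $Y$ is its observation. Fix the coordinates of $X$ other than $i$. Put $\alpha=\nu_i(\cdot\mid X)$, $\beta=\mu_i(\cdot\mid X)$ and $f=\alpha/\beta$. In the rest of the proof, expectations are over $t\sim\beta$ and $y\sim K(t,\cdot)$.

Let $\bar f=\mathbb E[f\mid y]$, the density of $\alpha K$ relative to $\beta K$. Then $a_i^\nu-a_i^\mu=\mathbb E[(f-\bar f)\sigma\mid y]/\bar f$. Factor $f-\bar f$ as a difference of squares and apply Cauchy–Schwarz. The mean square under $\alpha K$ is
$$\mathbb E\,\frac{\mathbb E[(f-\bar f)\sigma\mid y]^2}{\bar f}\le4\,\mathbb E\big[(f^{1/2}-\bar f^{1/2})^2\sigma^2\big]\le8\,\mathbb E\big[(f^{1/2}-1)^2\sigma^2\big]+8\,\mathbb E\big[(\bar f^{1/2}-1)^2\sigma^2\big].$$
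By (3) and (8), both $\mathbb E[\sigma^2\mid t]$ and $\mathbb E[\sigma^2\mid y]$ are at most $Cs^{-2}$. Squared Hellinger distance is at most relative entropy, and $D(\alpha K\|\beta K)\le D(\alpha\|\beta)$. So the right side is at most $Cs^{-2}D(\alpha\|\beta)$. Averaging over the fixed coordinates and summing over $i$ completes the proof. ∎

We can now combine the lemmas.

**Proof of Theorem 3.** For finite $q$, the chain rule gives
$$D(\nu\|\mu)=D(\nu K\|\mu K)+\mathbb E_{Y\sim\nu K}D(\nu^Y\|\mu^Y).$$
By Lemmas 10 and 12, the first term is at most $Cs^{-2}e^{W/4}\sum_iD_i(\nu\|\mu)$. By Lemma 11(b) and (9), the second is at most $5\sum_iD_i(\nu\|\mu)$. Since $s^{-2}\le Ck^8W^2$, this proves (1).

For $q=\infty$, let $f$ be positive and continuous on $[0,1]^n$. Apply (1) to $\nu\propto fP_q$ and let $q\to\infty$. The sums on both sides converge to the corresponding integrals, and $\tau$ does not depend on $q$. Every bounded density is an almost-everywhere limit of a uniformly bounded sequence of such functions, so dominated convergence finishes the proof. ∎

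## Appendix B. Proofs of Theorem 5 and Proposition 6

We tie a block of variables together with convex potentials and then use the grid to make the block bistable. Let $h=1/(q-1)$, and write $z=x-\frac12$ for centered truth values.

### B.1 Moving a Block

For $L\ge1$ and a function $\Gamma$ with values in $[0,1]$, define the free energy of a distribution $\rho$ on the centered grid by
$$\mathcal F(\rho)=\frac L2\sum_{z,z'}\rho(z)\rho(z')|z-z'|+\sum_z\rho(z)\Gamma(z)+\sum_z\rho(z)\log\rho(z).$$
Let $\mathcal F_*$ be its minimum, and let $\bar z(\rho)$ be the mean of $\rho$. We first show that a centered block barely feels the boundary.

**Lemma 13.** *Let $\delta=2e^{19-L/2}$ and suppose $\delta\le1/2$. If some minimizer of $\mathcal F$ has mean zero, then there are a distribution $\rho'$ and a number $d\ge1/L$ such that $\mathcal F(\rho')\le\mathcal F_*+2\delta$ and both translates of $\rho'$ by $\pm d$ are supported on the grid.*

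**Proof.** Let $\rho$ be such a minimizer, let $U,U'$ be independent draws from it, and put $a=\mathbb E|U|$. The entropy term forces full support. The first-order condition is
$$\rho(z)=\mathcal N^{-1}\exp\big(-L\,\mathbb E|z-U|-\Gamma(z)\big).\tag{11}$$

Let $r=\lceil1/(Lh)\rceil\le q-1$, so that $(r-1)h<1/L\le rh$. Testing $\mathcal F$ on the uniform law over $r$ consecutive points gives $\mathcal F_*\le\frac32-\log r$.

On the other hand, $\mathbb E|U-U'|\ge a$ by Jensen's inequality. By Gibbs' inequality, the entropy of $\rho$ is at most
$$\frac{La}4+\log\sum_ze^{-L|z|/4}\le\frac{La}4+\log(10r).$$
Hence $\mathcal F_*\ge La/4-\log(10r)$, and so $La\le16$.

Substituting (11) into $\mathcal F$ gives
$$-\log\mathcal N=\mathcal F_*+\tfrac L2\mathbb E|U-U'|\le18-\log r.$$
Since $\mathbb E|z-U|\ge|z|$, it follows that $\rho(z)\le e^{18-L|z|}/r$. The $r$ lowest and $r$ highest grid points have $|z|\ge\frac12-\frac1L$, so together they have mass at most $\delta$. Let $\rho'$ be $\rho$ conditioned to avoid these points, and let $d=rh$.

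Write $F$ and $F'$ for the distribution functions of $\rho$ and $\rho'$. When we expand $\mathcal F$ around $\rho$, the linear term vanishes by (11), leaving
$$\mathcal F(\rho')-\mathcal F(\rho)=D(\rho'\|\rho)-L\int(F'-F)^2\le-\log(1-\delta)\le2\delta.\qquad∎$$

### B.2 Concavity from the Grid

We next show that summing out one grid-valued variable turns a convex potential into a concave one.

**Lemma 14.** *Let $t_0$ be the $\lfloor q/2\rfloor$-th smallest point of $\Omega_q$, and let*
$$\varphi(x)=-\log\sum_{t\in\Omega_q}\exp\big(-\max\{t-t_0-hx,\,0\}\big).$$
*On $[0,1]$, we have $-h\le\varphi'\le0$ and $\varphi''\le-h^2/6$.*

**Proof.** For $x\in[0,1]$, the argument of the hinge is nonpositive when $t\le t_0$ and nonnegative when $t>t_0$. The sum therefore equals $A+Be^{hx}$, where $A=\lfloor q/2\rfloor$ and $Be^{hx}/A\in[1/e,2]$. With $\theta=Be^{hx}/(A+Be^{hx})$, we get $\varphi'=-h\theta$ and $\varphi''=-h^2\theta(1-\theta)\le-h^2/6$. ∎

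Now take $W$ and $q$ as in Theorem 5. The hypothesis forces $W>90$. Put
$$L=\Big\lfloor\frac{W-3}2\Big\rfloor,\qquad\Gamma(z)=\varphi(\tfrac12+z)+\varphi(\tfrac12-z)+\frac{h^2}{12}z^2+\Gamma_0,$$
where the constant $\Gamma_0$ makes $\min\Gamma=0$ on $[-\frac12,\frac12]$. Then $\Gamma$ is even, $0\le\Gamma\le1$, and $\Gamma''\le-h^2/6$.

**Lemma 15.** *For these $L$ and $\Gamma$, no minimizer of $\mathcal F$ has mean zero.*

**Proof.** We have $e^{L/4}/L\ge e^{W/8}/W$, and therefore
$$1\ge h^2>q^{-2}\ge10^{10}L^2e^{-L/2}>24\,\delta L^2.$$
In particular $\delta\le1/2$. Suppose that a minimizer has mean zero, and take $\rho'$ and $d$ from Lemma 13. Translation changes only the $\Gamma$ term of $\mathcal F$. By the concavity of $\Gamma$, the two translates of $\rho'$ have average free energy at most
$$\mathcal F(\rho')-\frac{h^2d^2}{12}\le\mathcal F_*+2\delta-\frac{h^2}{12L^2}<\mathcal F_*,$$
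which is a contradiction. ∎

### B.3 The Reduction

We use the fact that, for some constant $\epsilon_0>0$, it is NP-hard to approximate the size of the maximum cut of a cubic graph within a factor $1+\epsilon_0$ (Alimonti and Kann, 2000).

**Proof of Theorem 5.** Let $(V,E)$ be a cubic graph and let $\alpha=h^2/72$. We will choose a rational $\beta\in(0,\alpha]$ and an integer $M$ that depend only on $W$ and $q$. Give each vertex a block of $M$ variables, and add the following potentials.

1. For each unordered pair $x,x'$ in one block, add $\frac LM|x-x'|$.
2. For each block variable $x$, create two new variables $t,t'$. Add $\max\{t-t_0-hx,0\}$ and $\max\{t'-t_0-h(1-x),0\}$.
3. For each edge, and each pair of variables from its two blocks, with centered values $z$ and $z'$, add
$$\frac{(\alpha+\beta)(z+z')^2+(\alpha-\beta)(z-z')^2}M=\frac{2\alpha(z^2+z'^2)+4\beta zz'}M.$$

An absolute value is a sum of two hinges, and a square is a sum of two squared hinges. So this is a pairwise hinge-loss energy on $n=3M|V|$ variables. Its load is at most $2L+2+24\alpha\le W$.

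Sum out the new variables. The remaining energy depends only on the empirical distributions $\rho_v$ of the blocks. A block has at most $(M+1)^q$ empirical distributions. Each one, $\rho$, arises from $\exp(-M\sum\rho\log\rho+O(q\log M))$ assignments. By uniform continuity of $\mathcal F$,
$$\frac{\log Z_q}M=|V|(\Gamma_0-\mathcal F_*)-\mathcal G+o(1)\,|V|,\tag{12}$$
where
$$\mathcal G=\min_{(\rho_v)}\Big\{\sum_{v\in V}\big(\mathcal F(\rho_v)-\mathcal F_*\big)+4\beta\sum_{uv\in E}\bar z(\rho_u)\bar z(\rho_v)\Big\}.$$
The term $o(1)$ tends to zero as $M\to\infty$, uniformly over cubic graphs.

The minimizers of $\mathcal F$ form a compact set that is closed under reflection. Let $z_*$ be the largest mean of a minimizer. By Lemma 15, $z_*>0$. Put $\mathrm{OPT}=2\,\mathrm{maxcut}-|E|$. Placing minimizers with means $\pm z_*$ on the two sides of a maximum cut gives
$$\mathcal G\le-4\beta z_*^2\,\mathrm{OPT}.$$

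Fix $\epsilon>0$. By compactness, there is a $g>0$ such that $|\bar z(\rho)|\ge(1+\epsilon)z_*$ implies $\mathcal F(\rho)\ge\mathcal F_*+g$. Choose $\beta<g/6$. Changing one $\rho_v$ alters the edge term of $\mathcal G$ by at most $6\beta$, so at the optimum every $|\bar z(\rho_v)|$ is at most $(1+\epsilon)z_*$. The edge term is linear in each mean, and hence
$$\mathcal G\ge-4\beta(1+\epsilon)^2z_*^2\,\mathrm{OPT}.$$

Now take $M$ large and $c'$ small. By (12), an estimate of $\log Z_q$ within $c'n$ determines $\mathrm{OPT}$ within $O(\epsilon)|E|$. This uses only fixed rational approximations to $\Gamma_0$, $\mathcal F_*$ and $z_*$, which do not depend on the graph. The maximum cut has size at least $|E|/2$, so a small enough $\epsilon$ approximates it within a factor $1+\epsilon_0$. ∎

A single block without the concave term gives the last result.

**Proof of Proposition 6.** Take one block of $M$ variables with only the potentials of type 1, and let $L=\lfloor W/2\rfloor$. Its free energy is $\mathcal F$ with $\Gamma=0$, and $\delta\le1/2$.

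Let $\Sigma$ be the sum of the centered variables, which has mean zero by symmetry. Apply the inequality in (1) to $\nu\propto e^{\lambda\Sigma}P_q$. Each variable has range at most $1$, and so variance at most $1/4$ under every tilt. Hence $D_i(\nu\|P_q)\le\lambda^2/8$, and
$$\frac{d}{d\lambda}\,\frac{\log\mathbb Ee^{\lambda\Sigma}}\lambda=\frac{D(\nu\|P_q)}{\lambda^2}\le\frac{\tau M}8.$$
Integrating and applying Markov's inequality gives $\Pr(|\Sigma|\ge tM)\le2e^{-2Mt^2/\tau}$. Counting empirical distributions as in (12) and letting $M\to\infty$, we obtain
$$\mathcal F(\rho)-\mathcal F_*\ge2\bar z(\rho)^2/\tau\qquad\text{for every }\rho.$$

Every minimizer therefore has mean zero, and Lemma 13 applies. One of the two translates of $\rho'$ has $|\bar z|\ge1/L$, and its free energy is at most $\mathcal F_*+2\delta$. Thus $\tau\ge1/(\delta L^2)\ge c\,e^{W/4}/W^2$. ∎
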